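# Directional Errors of Direction-Projection-Permutation Tests

Claude

*Autonomous unpublished manuscript*

A direction-projection-permutation (DiProPerm) test trains a linear classifier, projects the data on its normal vector, and calibrates a univariate statistic by permuting the labels. A rejection is commonly read as evidence that the populations are separated along the fitted direction, in the order shown by the projections. We ask whether this reading is justified when two populations differ by a shift. It is justified when the statistic is the criterion that the classifier optimizes, for criteria of margin or regression type. With equal sample sizes, the standard tests of this kind reject and point the wrong way with probability at most half the nominal level, in any dimension and with no moment assumptions. The permutation statistics also give finite-sample confidence bounds for the true separation along the fitted direction. However, of the nine combinations of direction and statistic originally proposed, only one controls the directional error. For distance weighted discrimination with the mean difference statistic, the worst-case error probability is 1/2 at every level.

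**Key Words:** Distance weighted discrimination; Permutation test; Post-selection inference; Scheffé's method; Type III error.

## 1. INTRODUCTION

Linear classifiers are attractive for high-dimensional data because they return a direction, which can be plotted and whose loadings can be read. They also overfit, so a well separated projection plot proves little. Wei, Lee, Wichers, and Marron (2016) introduced DiProPerm to decide whether such a plot reflects a real difference. One advantage claimed for the test is that its outcome bears directly on the classifier that was used.

The permutation argument does not establish this. It guarantees only that the test seldom rejects when the populations are identical. When they differ, the test might reject while the fitted direction orders them backward. The analyst would then hold a small p-value and a classifier that is no better than guessing on new data.

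This can happen. We give an example with 100 observations per class in which the $t$ version of DiProPerm returns a p-value below $10^{-50}$, together with a backward direction, with probability above 0.18. We also show that a small change to the procedure removes the problem.

### 1.1 The Setup

Let $N=m+n$, and let $\xi_1,\dots,\xi_N$ be iid from an arbitrary distribution $F$ on $\mathbb R^d$. We observe

$$X_i=\xi_i+\mu\quad(i\le m),\qquad Y_j=\xi_{m+j}\quad(j\le n).\tag{1}$$

The *true separation* along a vector $w$ is $w\cdot\mu$. Let $\hat w$ be the fitted direction, oriented so that the classifier assigns large projections to the first class, and let $p$ be the DiProPerm p-value. A *directional error* at level $\alpha$ is the event

$$p\le\alpha\quad\text{and}\quad\hat w\cdot\mu<0 .$$

On this event, new observations from the first population project stochastically below those from the second.

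### 1.2 Related Work

Directional, or Type III, errors have a long history (Kaiser 1960; Shaffer 1980). For Gaussian data with $d\le N-2$, the simultaneous intervals of Scheffé (1953) and Roy and Bose (1953) control them for Hotelling's test and Fisher's direction. We obtain the corresponding sign statement for permutation tests, without normality and for many other classifiers.

Later work on DiProPerm concerns software and measures of evidence (Allmon, Marron, and Hudgens 2020; Yang et al. 2021). The theory of classifier-based tests concerns Type I error and power (Kim et al. 2021). We know of no earlier treatment of their directional errors.

Two ideas from permutation inference are close to ours. The maximum statistic method (Westfall and Young 1993; Romano and Wolf 2005) handles all directions with $w\cdot\mu=0$ simultaneously. Caughey et al. (2023) showed that monotone statistics give valid tests of nonpositive effects for one prespecified outcome. The first half of Lemma A.1 combines these ideas. The second half needs a different argument, because the $t$ statistic is not monotone in the observations.

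For one fixed direction and the mean difference, our bound $L$ reduces to the classical permutation bound for a shift (Gabriel and Hall 1983). To extend it to fitted directions we use the tournament argument of Barber et al. (2021).

### 1.3 Overview

Section 2 defines matched DiProPerm tests. Section 3 describes their guarantees, and Section 4 compares them with the original tests and other methods. Section 5 summarizes. Formal statements and proofs are in Appendix A. Appendix B evaluates the confidence bound in the high-dimensional low sample size (HDLSS) limit.

## 2. METHODOLOGY

Let $Z$ be the $N\times d$ matrix of pooled observations. A *labeling* is a vector $\varepsilon\in\{-1,1\}^N$ with $m$ positive entries. There are $K=\binom Nm$ labelings, and $y$ denotes the observed one.

### 2.1 Direction

A direction is obtained by maximizing a criterion $S(w;\varepsilon,Z)$ over a fixed set $W\subset\mathbb R^d$. The criterion must not depend on the order in which the labeled observations are listed, and its tuning parameters are fixed in advance. We consider two types.

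A criterion is of **margin type** if, for each $w$ and $\varepsilon$, it is a coordinatewise nondecreasing function of $(\varepsilon_i\,w\cdot Z_i)_{i\le N}$. The area under the receiver operating curve (AUC) of the projections is one example. So is

$$S(w)=-\inf_b\Big\{\frac1m\sum_i\ell(w\cdot X_i+b)+\frac1n\sum_j\ell(-w\cdot Y_j-b)\Big\}-\Omega(w)\tag{2}$$

for any nonincreasing loss $\ell$. When $m=n$, (2) gives the three directions of Wei et al. (2016), with penalty parameter $C$:

1. Centroid: $\ell(u)=-u$, $\Omega=0$ and $\|w\|\le1$, so that $S(w)=w\cdot(\bar X-\bar Y)$.
2. Support vector machine (SVM): $\ell(u)=(1-u)_+$ and $\Omega(w)=\|w\|^2/(2Cn)$.
3. Distance weighted discrimination (DWD): $\ell(u)=2-u$ for $u\le1$ and $1/u$ for $u>1$, with $\Omega=0$ and $\|w\|^2\le C$ (Marron, Todd, and Ahn 2007; Wang and Zou 2018).

The hard-margin versions of SVM and DWD are also of margin type.

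A criterion is of **regression type** if $W=\mathbb R^d$ and

$$S(w;\varepsilon,Z)=-\inf_b J(\varepsilon-Zw-b\mathbf 1,\;w)\tag{3}$$

for a convex function $J$ with values in $[0,\infty]$. Least squares, $J(r,w)=\|r\|^2$, gives Fisher's direction, and ridge or lasso penalties may be added. Taking $J(r,w)=\|w\|$ if $r=0$, and $\infty$ otherwise, gives the maximal data piling (MDP) direction of Ahn and Marron (2010).

### 2.2 Projection and Univariate Statistic

Wei et al. (2016) project on $\hat w/\|\hat w\|$ and compute the mean difference (MD), the two-sample $t$ statistic, or the AUC. As they do, we write A-B for the test with direction A and statistic B.

We call a test **matched** if its statistic is, up to a fixed increasing transformation,

$$T_\varepsilon=\sup_{w\in W}S(w;\varepsilon,Z).$$

Centroid-MD is matched. So is MDP-MD, whose statistic is $2/\|\hat w\|$. So is Fisher's direction with the pooled $t$ statistic, which is the permutation form of Hotelling's test. SVM and DWD become matched when their optimal objective values are used as the statistics. This costs no extra computation.

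### 2.3 Permutation

Write $S(w)=S(w;y,Z)$. For any $w\in W$, define

$$p(w)=K^{-1}\#\{\varepsilon:T_\varepsilon\ge S(w)\}.$$

At a maximizer $\hat w$, this is the p-value $p$ of the matched test.

For $0<\alpha<1$, let $q$ be the $(\lfloor\alpha K\rfloor+1)$th largest $T_\varepsilon$. Let $k_\varepsilon$ count the $X$'s that $\varepsilon$ moves to the second class, and put

$$\gamma_\varepsilon=k_\varepsilon\Big(\frac1m+\frac1n\Big),\qquad R_\varepsilon(w)=\frac{S(w)-T_\varepsilon}{\gamma_\varepsilon},$$

with $R_y(w)=-\infty$. Let $L(w)$ be the $(\lfloor\alpha K\rfloor+1)$th smallest of these ratios. The conditions $p(w)\le\alpha$, $S(w)>q$ and $L(w)>0$ are equivalent.

## 3. THEORETICAL PROPERTIES OF MATCHED TESTS

Theorem A.1 shows that, for a criterion of either type and all $m,n,d,F$ and $\mu$,

$$P\{w\cdot\mu>0\text{ for every }w\text{ with }p(w)\le\alpha\}\ge1-\alpha.\tag{4}$$

When $m=n$, the matched centroid, SVM and DWD tests make a directional error with probability at most $\alpha/2$. The same holds for the Fisher and MDP tests when $F$ has a density.

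Statement (4) covers all directions at once. An analyst may inspect $\hat w$, delete or round its loadings, and claim positive separation along the result, provided its criterion still exceeds $q$.

For least squares, (4) is a distribution-free form of Scheffé's sign statement. Suppose a projection has pooled statistic $t>0$. Regressing the labels on it gives a positive slope and residual sum of squares $(4mn/N)/\{1+t^2/(N-2)\}$. So, with probability at least $1-\alpha$, every direction whose $t$ exceeds the permutation critical value of Hotelling's $T$ has positive true separation.

Theorem A.2 bounds the size of the separation. For the centroid, SVM and DWD criteria,

$$P\{(\hat w\cdot\mu)_+\ge(T_y-q)/2\}\ge1-\alpha,\qquad P\{(\hat w\cdot\mu)_+\ge L(\hat w)\}\ge1-2\alpha.$$

Both bounds are positive exactly when the test rejects, and both use only the permutations that the test has already run.

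*Remark 1.* Some restriction like (1) is needed. Without one, no nontrivial inference about means is possible (Bahadur and Savage 1956).

## 4. COMPARISON WITH OTHER METHODS

Table 1 compares the nine original tests with their matched versions. Its entries follow from Theorems A.1 and A.3.

**Table 1.** Supremum over $n,d,F,\mu$ of the probability of a directional error, for $m=n$ and any fixed $0<\alpha<1$.

| Direction | MD | $t$ | AUC | Own criterion |
|---|---|---|---|---|
| Centroid | $\alpha/2$ | $\ge1/(2e)$ | $\ge1/(2e)$ | $\alpha/2$ |
| SVM | $1/2$ | $\ge1/(2e)$ | $\ge1/(2e)$ | $\le\alpha/2$ |
| DWD | $1/2$ | $\ge1/(2e)$ | $\ge1/(2e)$ | $\le\alpha/2$ |

Lowering the level cannot repair any of the eight unmatched tests. The value 1/2 is the largest possible, because each of these directions points backward with probability at most 1/2 before any test is run. In the worst case, then, a significant DWD-MD test says nothing about the sign of $\hat w\cdot\mu$. This is the test that Wei et al. (2016) recommend for comparing means.

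Theorem A.4 gives a converse within a general class. Among smooth, scale-equivariant procedures that depend only on $\bar X-\bar Y$, the bound $\alpha/2$ holds only for matched ones, even if the noise is known to be Gaussian.

There are two other routes to finite-sample statements about a direction. Data splitting (Cox 1975; Ghosh and Biswas 2016) assesses a direction trained on part of the sample. Inverting a permutation test gives a confidence region for $\mu$, but requires a search over a $d$-dimensional set of shifts. A matched test assesses the direction trained on all the data, in one run.

## 5. SUMMARY

Under a shift model, a significant matched DiProPerm test certifies its direction and bounds the true separation along it. Of the nine original tests, only centroid-MD controls the directional error. When the DWD direction is to be interpreted, we recommend using the DWD objective as the statistic.

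Our counterexamples are worst cases and do not show how often such errors occur in applications. We have not determined the exact worst case for the $t$ and AUC statistics. The guarantees also do not cover penalty parameters chosen from the data.

## APPENDIX A: DIRECTIONAL ERROR BOUNDS

All events below are assumed measurable. We first reduce the probability statements to counting.

Let $Z^y$ have rows $\xi_i+\mu\,1\{y_i=1\}$. For every labeling $y$, the labeled sample $(y,Z^y)$ has distribution (1), up to order. We may therefore draw $y$ uniformly at random and condition on $\xi_1,\dots,\xi_N$. It remains to bound the fraction of labelings $y$ for which an error occurs. Write

$$S(w;\varepsilon\mid y)=S(w;\varepsilon,Z^y),\qquad T(\varepsilon\mid y)=\sup_wS(w;\varepsilon\mid y).$$

Here $\varepsilon$ is the labeling being fitted, and $y$ determines which observations are shifted.

When $m=n$, call a criterion *regular* if it has two properties:

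- Its supremum is unchanged when the samples are interchanged or translated together.
- Almost surely, its supremum strictly increases when the first sample is translated by any $v$ such that $\hat w\cdot v>0$ for some maximizer $\hat w$.

**Theorem A.1.** Let the criterion be of margin or regression type, and let $0<\alpha\le1$.

(a) With probability at least $1-\alpha$, no $w\in W$ has both $p(w)\le\alpha$ and $w\cdot\mu\le0$.

(b) If $m=n$ and the criterion is regular, then $P\{p\le\alpha,\ \hat w\cdot\mu<0\}\le\alpha/2$ for any choice of maximizer $\hat w$.

The proof rests on the first of the following lemmas. The second verifies regularity in the examples.

**Lemma A.1.** For all labelings $y,\varepsilon$ and all $w,w'\in W$ with $w'\cdot\mu\le0$,

$$T(\varepsilon\mid y)\ge\min\{S(w;y\mid y),\ S(w';\varepsilon\mid\varepsilon)\}.$$

*Proof.* Put $c=-w'\cdot\mu/2\ge0$. Then

$$Z^yw'=Z^\varepsilon w'+c(\varepsilon-y).\tag{A.1}$$

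Since $\varepsilon_i(\varepsilon_i-y_i)\ge0$, a criterion of margin type satisfies $S(w';\varepsilon\mid y)\ge S(w';\varepsilon\mid\varepsilon)$, which suffices.

For regression type, take any intercepts $b,b'$, with residuals

$$r=y-Z^yw-b\mathbf 1,\qquad r'=\varepsilon-Z^\varepsilon w'-b'\mathbf 1 .$$

By (A.1),

$$\varepsilon-Z^y\,\frac{w'+cw}{1+c}-\frac{b'+cb}{1+c}\,\mathbf 1=\frac{r'+cr}{1+c}.$$

So a convex combination of the two fits, applied to the data $Z^y$ with labels $\varepsilon$, has the same convex combination of their residuals. Convexity of $J$ gives

$$-T(\varepsilon\mid y)\le\max\{J(r,w),J(r',w')\}.$$

Now take the infimum over $b$ and $b'$. □

**Lemma A.2.** Let $m=n$. The centroid, SVM, DWD, ridge and lasso criteria are regular. If $F$ has a density, so are least squares for $d\le N-2$ and MDP for $d\ge N-1$.

*Proof.* The invariances are immediate. Let $\Delta=\hat w\cdot v>0$, so that $\hat w\ne0$. Translate the first sample by $v$, keep $\hat w$, and lower its optimal intercept by $\Delta/2$.

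In (2), every argument of $\ell$ rises by $\Delta/2$. This strictly improves the centroid and DWD criteria. It also improves the SVM criterion if some hinge loss was positive. If none was, all arguments now exceed 1, and shrinking $(\hat w,b)$ slightly reduces the penalty at no cost.

In (3), the fitted values become $(1+\Delta/2)y-r$. Dividing the coefficients by $1+\Delta/2$ replaces $(r,\hat w)$ by $(r,\hat w)/(1+\Delta/2)$. This strictly reduces $J$ in each listed case. The density assumption ensures that, almost surely, $r\neq0$ for least squares and $J<\infty$ for MDP. □

*Proof of Theorem A.1.* (a) Let $B$ be the set of labelings $y$ for which an offending vector $w_y$ exists. Put $s_y=S(w_y;y\mid y)$. If $B$ is nonempty, choose $y\in B$ with the smallest $s_y$. Lemma A.1 gives $T(\varepsilon\mid y)\ge s_y$ for every $\varepsilon\in B$. Hence $|B|/K\le p(w_y)\le\alpha$.

(b) Now let $B$ consist of the labelings $y$ for which $p\le\alpha$ and some maximizer has $w_y\cdot\mu<0$. Take $\varepsilon\in B$. Up to a common translation, passing from $Z^\varepsilon$ to $Z^{-\varepsilon}$ translates the class $\{i:\varepsilon_i=1\}$ by $-2\mu$. Regularity gives

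$$T(\varepsilon\mid-\varepsilon)>T(\varepsilon\mid\varepsilon).$$

If $-\varepsilon$ were also in $B$, we would have $T(-\varepsilon\mid\varepsilon)>T(-\varepsilon\mid-\varepsilon)$. This is the reverse inequality, because $T(-\varepsilon\mid\cdot)=T(\varepsilon\mid\cdot)$. So $B$ and $-B$ are disjoint.

Choose $y\in B$ with the smallest $T(y\mid y)$. By Lemma A.1 and the same symmetry, $T(\varepsilon\mid y)\ge T(y\mid y)$ for all $\varepsilon\in B\cup(-B)$. Hence $2|B|/K\le\alpha$. □

The constant in (b) is sharp. Take centroid-MD with standard Gaussian noise, and let $\mu\to0$ along a ray. At any attainable level $\alpha$, the rejection probability tends to $\alpha$. By symmetry, half of the rejections point backward in the limit.

**Theorem A.2.** Let the criterion have the form (2), with $\ell$ nonincreasing and 1-Lipschitz and with $S$ and $T_\varepsilon$ finite.

(a) With probability at least $1-\alpha$, $(w\cdot\mu)_+\ge\{S(w)-q\}/2$ for all $w\in W$.

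(b) With probability at least $1-2\alpha$, $(w\cdot\mu)_+\ge L(w)$ for all $w\in W$.

*Proof.* Let $\gamma(y,\varepsilon)$ denote $\gamma_\varepsilon$ when the observed labeling is $y$. It is symmetric in its arguments and at most 2. Replacing $Z^\varepsilon$ by $Z^y$ lowers the argument of $\ell$ by $w\cdot\mu$ for exactly $k_\varepsilon$ observations in each class. Therefore

$$T(\varepsilon\mid y)\ge S(w;\varepsilon\mid\varepsilon)-\gamma(y,\varepsilon)(w\cdot\mu)_+ .\tag{A.2}$$

In each part, let $B$ be the set of labelings $y$ for which the claim fails at some $w_y$. Put $s_y=S(w_y;y\mid y)$ and $\theta_y=(w_y\cdot\mu)_+$.

(a) Choose $y\in B$ minimizing $s_y-2\theta_y$. For every $\varepsilon\in B$, (A.2) gives

$$T(\varepsilon\mid y)\ge s_\varepsilon-2\theta_\varepsilon\ge s_y-2\theta_y>q,$$

where $q$ is computed from $Z^y$. At most $\alpha K$ statistics exceed $q$, so $|B|\le\alpha K$.

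(b) For $y,\varepsilon\in B$, say that $\varepsilon$ *counts against* $y$ if

$$T(\varepsilon\mid y)\ge s_y-\gamma(y,\varepsilon)\theta_y .$$

This says that $R_\varepsilon(w_y)\le\theta_y$ for the data $Z^y$. Since $L(w_y)>\theta_y$, at most $\alpha K$ labelings count against $y$.

By (A.2), $\varepsilon$ counts against $y$ whenever $s_\varepsilon-\gamma\theta_\varepsilon\ge s_y-\gamma\theta_y$, where $\gamma=\gamma(y,\varepsilon)$. Because $\gamma$ is symmetric, at least one member of each pair in $B$ counts against the other. Each also counts against itself. Thus $|B|(|B|+1)/2\le|B|\alpha K$, and $|B|\le2\alpha K$. □

*Remark 2.* Both theorems hold if the full list of labelings is replaced by $y$ together with $K-1$ independent uniform labelings. Given the noise and the unordered list, $y$ occupies a uniformly random position, and the proofs count positions. For Theorem A.1(b), condition on the list of pairs $\{\varepsilon,-\varepsilon\}$. At most $\alpha K$ of the $2K$ signed positions then give an error.

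We now turn to unmatched tests. Their p-value is the fraction of labelings whose statistic, after refitting the direction, is at least the observed one.

**Theorem A.3.** Let $m=n$, and fix $C>0$ and $0<\alpha<1$.

(a) For the centroid, SVM and DWD directions, $P\{\hat w\cdot\mu<0\}\le1/2$.

(b) For every $\eta>0$ there are a finitely supported $F$ on $\mathbb R^3$ and shifts $\mu_n$ such that, for all large $n$, DWD-MD and SVM-MD each make a directional error with probability at least $1/2-\eta$.

(c) Suppose $\alpha\ge2(n+1)/\binom{2n}n$. There are $d$, $\mu$ and a finitely supported $F$ such that each of the three directions, with either $t$ or AUC, makes a directional error with probability greater than $1/(2e)$.

The proof needs some preparation. Multiplying the data by $a>0$ is equivalent to replacing $C$ by $a^2C$. We may therefore choose $C$ freely in each construction.

Let $D=\bar X-\bar Y$. For SVM and DWD, $\ell(u)=\ell(0)-u+\psi(u)$, where $\psi$ is convex, zero on $(-\infty,1]$ and positive on $(1,\infty)$. Up to a constant, (2) becomes

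$$w\cdot D-H(w)-\Omega(w),\qquad H(w)=\inf_b\frac1n\sum_{i=1}^n\{\psi(w\cdot X_i+b)+\psi(-w\cdot Y_i-b)\}\ge0.\tag{A.3}$$

**Lemma A.3.** Let $F$ have finite support $A=-A$ spanning $\mathbb R^d$. Put $h(w)=\max_{a\in A}w\cdot a$ and $Q=\{h\le1\}$, and suppose that $\|w\|^2\le C$ on $Q$. Let both samples consist of iid draws from $F$, displaced by vectors whose norms are uniformly $O(n^{-1/2})$. Suppose $G_n=\sqrt{n/2}\,D$ converges in law to a vector $G$ with a density.

Then, for SVM and DWD, $(\hat w,G_n)$ converges in law to $(w(G),G)$, where $w(G)$ is the almost surely unique maximizer of $w\cdot G$ over $Q$.

*Proof.* Since $h$ is a norm, the displacements change each projection by at most $\delta_nh(w)$, where $\delta_n\to0$. For some $\pi_0>0$, with probability tending to one, every atom makes up a fraction at least $\pi_0$ of each sample.

On that event, let $a$ attain $h(w)$. Using the $X$'s drawn at $a$ when $b\ge0$, and the $Y$'s drawn at $-a$ when $b<0$, gives $H(w)\ge\pi_0\psi((1-\delta_n)h(w))$. Comparing $\hat w$ with $0$ in (A.3) yields

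$$\pi_0\,\psi((1-\delta_n)h(\hat w))\le\hat w\cdot D\le o_P(1)\,h(\hat w).$$

The ratio $\psi(u)/u$ is positive and nondecreasing for $u>1$. Hence $h(\hat w)\le1+o_P(1)$.

Next, $H$ vanishes on $Q/(1+\delta_n)$, where $\Omega=O(1/n)$. Comparing $\hat w$ with the points of this set gives

$$\hat w\cdot G_n\ge\max_{w\in Q}w\cdot G_n-o_P(1).$$

So $(\hat w,G_n)$ is tight, and in every subsequential limit the first component lies in $Q$ and maximizes $w\cdot G$ there. The maximizer is almost surely unique because $Q$ is a polytope. □

*Proof of Theorem A.3.* (a) This is Theorem A.1(b) with $\alpha=1$.

(b) The construction lets one coordinate decide the sign of $\hat w\cdot\mu$, while the other two decide the p-value through the length of $\hat w$. For $0<\kappa<1$, let $F$ spread

- mass $1-\kappa^6$ evenly over $(\pm1,0,0)$,
- mass $\kappa^6-\kappa^8$ evenly over $(0,0,\pm\kappa)$, and
- mass $\kappa^8$ evenly over the four points $(0,\pm1,\pm\kappa)$.

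Its covariance is $\Sigma=\operatorname{diag}(1-\kappa^6,\kappa^8,\kappa^8)$, and

$$Q=\{w:|w_1|\le1,\ |w_2|+\kappa|w_3|\le1\}.$$

Take $C$ large enough for Lemma A.3. Let $u=(\kappa,\kappa^2,0)$ and $\mu_n=\sqrt{2/n}\,u$.

For the observed labeling, the lemma applies with $G\sim N(u,\Sigma)$. For an independent uniform labeling $\varepsilon$, the shift contributes $\rho_\varepsilon u$ to $G_n$, where $\rho_\varepsilon=\varepsilon\cdot y/N\to0$ in probability. The lemma then applies with $G\sim N(0,\Sigma)$.

Let $U_\varepsilon$ be $\sqrt{n/2}$ times the MD statistic. In both situations its limit is $U=w(G)\cdot G/\|w(G)\|$, and there are two cases:

1. If $\kappa|G_2|>|G_3|$, then $w(G)=(\operatorname{sgn}G_1,\operatorname{sgn}G_2,0)$ and $U\ge|G_1|/\sqrt2$. Moreover $w(G)\cdot u=\kappa\operatorname{sgn}G_1\pm\kappa^2$ has the sign of $G_1$.
2. If $\kappa|G_2|<|G_3|$, then $w(G)=(\operatorname{sgn}G_1,0,\kappa^{-1}\operatorname{sgn}G_3)$ and $U\le\kappa|G_1|+|G_3|$.

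Here $G_1,G_2,G_3$ are the coordinates of $G$. Let $n\to\infty$ and then $\kappa\to0$.

For the observed labeling, $\kappa G_2=\kappa^3+O_P(\kappa^5)$ and $G_3=O_P(\kappa^4)$. So case 1 has probability tending to one, and $G_1$ tends to a standard normal. Together with (a), this gives

$$P\{U_y\le\sqrt\kappa\}\to0,\qquad P\{\hat w\cdot\mu_n<0\}\to1/2.$$

For the random labeling, $G_2$ and $G_3$ are iid centered normals. So case 2 has probability tending to one, and $P\{U_\varepsilon\ge\sqrt\kappa\}\to0$.

It follows that $Ep=P\{U_\varepsilon\ge U_y\}\to0$. Markov's inequality gives $P\{p>\alpha\}\to0$, which proves (b).

(c) Here the shift almost cancels the contribution of one unusual observation. Let the first coordinate of the noise be $2n$ with probability $1/N$, and 0 otherwise. Independently, let the remaining coordinates form a uniformly chosen standard basis vector of $\mathbb R^{d-1}$. Take $\mu=(2\lambda,0,\dots,0)$, with $0<\lambda<1$.

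Consider the event that the $N$ basis vectors are distinct and that exactly one noise vector, belonging to the second sample, has first coordinate $2n$. Call that observation the carrier. As $d\to\infty$, the probability of this event tends to

$$\tfrac12(1-1/N)^{N-1}>1/(2e).$$

We show that a directional error occurs on this event when $\lambda$ is near 1.

Start with the centroid direction. The statistics are unchanged under $\varepsilon\mapsto-\varepsilon$, so consider only labelings that give the carrier label $-1$. The first coordinate of the relabeled mean difference $D_\varepsilon$ is $-2(1-\lambda\rho_\varepsilon)$, where $\rho_\varepsilon=1-2k_\varepsilon/n$. In particular,

$$D\cdot\mu=-4\lambda(1-\lambda)<0 .$$

The projections are proportional to

$$D_\varepsilon\cdot Z_i=\varepsilon_i/n-2(1-\lambda\rho_\varepsilon)z_i,\tag{A.4}$$

where $z_i$ is $2\lambda$ for an $X$, $2n$ for the carrier, and 0 for every other $Y$.

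As $\lambda\uparrow1$, the projections for the observed labeling tend to $y_i/n$. So its $t$ statistic tends to infinity, and its AUC is eventually 1.

For every other labeling, $1-\rho_\varepsilon\ge2/n$. The carrier's projection then stays away from those of the rest of its class, so $t$ stays bounded. Thus centroid-$t$ has $p=2/K$ for $\lambda$ near 1.

If $1\le k_\varepsilon\le n-2$, some $X$ has label $+1$ and some $Y$ other than the carrier has label $-1$. By (A.4), the limits of their projections are at most $-7/n$ and exactly $-1/n$, respectively. The AUC is then below 1. Only $n$ of the labelings under consideration have $k_\varepsilon=n-1$, and none has $k_\varepsilon=n$. Thus centroid-AUC has $p\le2(n+1)/K$.

Finally, SVM and DWD give the centroid direction for every labeling when $C$ is small. This is known for SVM (see Carmichael and Marron 2017), and for both it follows from (A.3). Without $H$, the maximizers are $CnD$ and $\sqrt C\,D/\|D\|$. The data are bounded, so $H$ vanishes at these points for small $C$. Since $H\ge0$, they remain the unique maximizers. □

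**Theorem A.4.** Let $m=n$ and $0<\alpha<1$. Consider the permutation test with statistic $\tau(D)$ and direction $v(D)$. Assume that:

- $\tau(ag)=|a|\tau(g)$, and $\tau$ is positive and twice continuously differentiable off the origin;
- $v(ag)=\operatorname{sgn}(a)v(g)$, and $v$ is a continuous unit vector off the origin.

The directional error has probability at most $\alpha/2$ for every $n$, every $\mu$ and every Gaussian $F$, possibly singular, if and only if $\tau$ is a norm and $v=\nabla\tau/\|\nabla\tau\|$.

*Proof.* If $\tau$ is a norm, then $\tau(D)$ is the maximum of $w\cdot D$ over the dual unit ball, attained at $\nabla\tau(D)$. This criterion is regular and of margin type, so Theorem A.1(b) applies.

Conversely, assume the bound. Fix $g\ne0$, a vector $u$ and $s>0$. Take $F=N(0,gg^{\mathsf T})$ and $\mu_n=s\sqrt{2/n}\,u$. Then

$$\sqrt{n/2}\,D_\varepsilon=\zeta_\varepsilon g+\rho_\varepsilon su,$$

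where the $\zeta_\varepsilon$ are jointly normal and standard, with correlations $\varepsilon\cdot\varepsilon'/N$.

For independent uniform labelings, these correlations and $\rho_\varepsilon$ tend to zero in probability. Computing the mean and variance of the permutation distribution function of $\sqrt{n/2}\,\tau(D_\varepsilon)$ shows that it converges in probability to that of $|\zeta|\tau(g)$, where $\zeta$ is standard normal. Let $z$ be the upper $\alpha/2$ normal quantile. The assumed bound then implies

$$P\{\tau(\zeta g+su)>z\tau(g),\ \ v(\zeta g+su)\cdot u<0\}\le\alpha/2.\tag{A.5}$$

Suppose $v(g)\ne\nabla\tau(g)/\|\nabla\tau(g)\|$, and let $u$ be the second vector minus the first. Then $v(g)\cdot u<0<\nabla\tau(g)\cdot u$. By homogeneity and continuity there is $c>0$ such that, for small $s$ and all $\zeta\ge z/2$,

$$v(\zeta g+su)\cdot u<0,\qquad\tau(\zeta g+su)\ge\zeta\tau(g)+cs .$$

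The event in (A.5) then contains $\{\zeta>z-cs/\tau(g)\}$, a contradiction. So $v=\nabla\tau/\|\nabla\tau\|$.

Next suppose that $u^{\mathsf T}\nabla^2\tau(g)u<0$ for some $g$ and $u$. Homogeneity gives $\nabla^2\tau(g)g=0$ and $\nabla\tau(g)\cdot g>0$. Adding a multiple of $g$ to $u$, we may assume $\nabla\tau(g)\cdot u=0$.

The function $\phi(a)=\tau(g+au)$ now has $\phi'(0)=0$ and $\phi''(0)<0$. The sign of $v(\zeta g+su)\cdot u$ is that of $\zeta\,\phi'(s/\zeta)$, which is negative for small $s$ and all $|\zeta|\ge z/2$. The probability in (A.5) therefore tends to $\alpha$ as $s\to0$, again a contradiction.

So the Hessian is positive semidefinite off the origin. By continuity $\tau$ is convex, and hence a norm. □

## APPENDIX B: THE CONFIDENCE BOUND IN THE HDLSS LIMIT

We check that $L$ remains informative under severe overfitting. Take centroid-MD with $m=n$ fixed and $d\to\infty$. Let the noise have iid coordinates with variance $\sigma^2$, and let $\|\mu\|^2/d\to\Delta^2>0$.

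The noise contribution to $D_\varepsilon\cdot\mu$ has variance $O(d)$. With the law of large numbers, this gives

$$T_\varepsilon^2/d\to\rho_\varepsilon^2\Delta^2+2\sigma^2/n,\qquad T_y\,(\hat w\cdot\mu)/d\to\Delta^2$$

in probability. Since $\gamma_\varepsilon=1-\rho_\varepsilon$, every $\varepsilon\ne y$ satisfies

$$\frac{R_\varepsilon(\hat w)}{\hat w\cdot\mu}=(1+\rho_\varepsilon)\frac{T_y}{T_y+T_\varepsilon}+o_P(1)\ge\frac{1+\rho_\varepsilon}2-o_P(1).$$

Suppose $\alpha K\ge1$, and let $\rho_{(\alpha)}$ be the $\lfloor\alpha K\rfloor$th smallest $\rho_\varepsilon$. In the limit, $L(\hat w)$ is at least a fraction $(1+\rho_{(\alpha)})/2$ of the true separation, however small $\Delta/\sigma$ may be. For $n=100$ and 95% confidence, this fraction is about 0.43. By contrast, the separation seen in the projection plot overstates the truth by the factor $1+2\sigma^2/(n\Delta^2)$, which is unbounded.
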